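# Global optimisation of social welfare under institutional reward and punishment

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution that promotes cooperation has to decide whether to intervene and how much to spend. We answer both questions for the social welfare objective of Nguyen et al., in a well-mixed population of any size $N\ge3$ that plays the Donation Game or the Public Goods Game under Fermi updating.

For reward, we classify all critical points of welfare, for every efficiency and selection intensity. This holds whenever the initial mutant is a cooperator with probability $w\ge1/2$, and the constant $1/2$ cannot be lowered. For punishment with $w=1/2$, we prove that welfare has at most two critical points and at most one positive local maximiser.

For inefficient reward and for punishment, under the same assumptions on $w$, we then find the exact threshold at which intervention becomes optimal and decide when the optimum jumps there. We also locate any positive optimum to within $O(1/\beta)$, where $\beta$ is the selection intensity. This rate is sharp, and it removes a logarithm from the known bound for punishment. For $w=1/2$, the threshold has a closed-form limit as $N\to\infty$.

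## 1 Introduction

In a social dilemma, selection favours defection although everyone gains from mutual cooperation [1]. An external institution can change this by rewarding cooperators or punishing defectors. Both measures consume resources, which raises the question of how strongly they should be applied.

For finite populations, this question was first studied in terms of cost. Han and Tran-Thanh [2] minimised expected spending subject to a target frequency of cooperation. Duong and Han [3] found a selection intensity above which the cost is no longer monotone, and counted its turning points for $N\le100$. Hybrid and state-dependent schemes were treated in [4, 5].

More cooperation need not mean a higher net payoff [6]. Nguyen et al. [7, 8] therefore studied *social welfare*, the payoff of the population minus the spending of the institution. The closest result to ours is Theorem 1 of [8], which describes welfare under reward. It leaves three gaps.

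- For inefficient reward, its proof treats incentives above a level $\theta_0$, whereas the maximiser lies below $\theta_0$. Its exact count of turning points needs $N\le100$.
- No counterpart is given for punishment. Benefit and cost are then weighted by different functions, so the reduction to the cost analysis of [3] is unavailable.
- Mutants must arise equally often in the two homogeneous populations.

Both a global characterisation and an extension to asymmetric mutation are posed as open problems in [8, Section 5].

In this paper we give the global characterisation for every $N\ge3$. Let $w$ be the probability that the initial mutant is a cooperator. Theorem 1 treats reward for all $w\in[1/2,1]$, and Theorem 2 treats punishment for $w=1/2$. Theorems 3–5 solve the resulting optimisation problems for inefficient reward and for punishment. They also sharpen the localisation results [8, Theorems 2 and 4]. Proposition 1 shows that Theorem 1 can fail when $w<1/2$.

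### Organisation of the paper

Section 2 sets up the model. Section 3 states the results and explains the method, and Section 4 discusses what remains open. The proofs are in Appendix A (reward), Appendix B (punishment) and Appendix C (the optimal incentive).

## 2 Models and Methods

### 2.1 Social dilemmas

Let $N\ge3$ and $n=N-1$. When there are $i$ cooperators, write $\Pi_C(i)$ and $\Pi_D(i)$ for the payoffs of a cooperator and a defector. We assume that
$$\Pi_C(i)-\Pi_D(i)=\delta<0,\qquad \Pi_D(i)=i\Delta,\qquad B:=\delta+N\Delta>0 .$$
The total payoff is then $iB$. Both games of [8] have this form.

- The Donation Game with benefit $b$ and cost $c<b$ has $\delta=-c-b/(N-1)$ and $B=b-c$.
- The Public Goods Game with group size $\ell$, contribution $c$ and multiplier $1<r<\ell$ has $\delta=-c\big(1-\frac{r(N-\ell)}{\ell(N-1)}\big)$ and $B=c(r-1)$.

### 2.2 Evolutionary game model

The institution spends $\theta\ge0$ on each targeted individual. Reward raises a cooperator's payoff by $a\theta$, and punishment lowers a defector's payoff by $\hat a\theta$, where $a,\hat a>0$. For a selection intensity $\beta>0$, set
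$$y=-\beta\delta>0,\qquad x=\beta(a\theta+\delta)\ \text{ or }\ x=\beta(\hat a\theta+\delta),\qquad u=e^x .$$
Thus $\theta\ge0$ corresponds to $x\ge-y$.

Under the Fermi rule [9], the population leaves state $i$ with probability $i(N-i)/N^2$ per step. When it does, it moves to $i+1$ with probability $u/(1+u)$ and to $i-1$ otherwise. It starts in state $1$ with probability $w$ and in state $n$ with probability $1-w$. The papers [3, 7, 8] take $w=1/2$.

Let $\nu_{ij}$ be the expected time spent in state $j$ when starting from $i$. With $g_k=1+u+\dots+u^{k-1}$, the gambler's ruin formulas give
$$\nu_{jj}=\frac{N^2}{j(N-j)}\,\frac{(1+u)g_jg_{N-j}}{g_N},\qquad \nu_{1j}=\frac{u^{j-1}}{g_j}\,\nu_{jj},\qquad \nu_{nj}=\frac{\nu_{jj}}{g_{N-j}} .$$
Put $H_m=\sum_{i=1}^m1/i$ and $H=H_n$. Collecting powers of $u$ gives
$$\sum_{j=1}^n j\,\big(w\nu_{1j}+(1-w)\nu_{nj}\big)=\frac{N^2}{2}S(x),$$
where
$$S=\frac fg,\qquad f=\sum_{j=0}^n\eta_ju^j,\qquad g=\sum_{j=0}^nu^j,\qquad \eta_j=h_{j-1}+h_j .$$
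Here $h_{-1}=h_n=0$ and
$$h_k=2w\,(H-H_{n-1-k})+2(1-w)H_{n-k}\qquad(0\le k\le n-1).\tag{1}$$
For $w=1/2$ we have $h_k=H+1/(n-k)$, and $f,g$ are the functions of [3, 8]. Primes on $f$, $g$ and $S$ denote derivatives in $x$.

### 2.3 Social welfare optimisation under institutional incentives

Welfare in state $i$ is $i(B+(a-1)\theta)$ under reward and $iB-(N-i)(1+\hat a)\theta$ under punishment. Following [8], we sum it over the expected visits to the transient states. For reward this gives
$$SW(\theta)=\frac{N^2}{2}\big(B+(a-1)\theta\big)S(x).$$
For punishment we take $w=1/2$. Exchanging the roles of the two strategies gives
$$\widehat{SW}(\theta)=\frac{N^2}{2}\big(B\,S(x)-(1+\hat a)\theta\,T(x)\big),\qquad T(x):=S(-x).$$

Whether to intervene is a real question in the two settings below.

| Setting | Assumptions | $E$ | $\rho$ |
|---|---|---|---|
| (R) | reward, $0<a<1$, $w\in[1/2,1]$ | $S$ | $\dfrac{aB}{(1-a)(-\delta)}$ |
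| (P) | punishment, $\hat a>0$, $w=1/2$ | $T$ | $\dfrac{\hat aB}{(1+\hat a)(-\delta)}$ |

In each setting, welfare is a positive multiple of
$$W(x)=\rho y\,S(x)-(x+y)E(x),\qquad x\ge-y.\tag{2}$$
We study (2) for all $\rho,y>0$. Note that $\rho$ does not depend on $\beta$.

## 3 Main results

### 3.1 Reward

Define
$$\Phi(x)=x+\frac{S(x)}{S'(x)},\qquad \mathcal K=\frac{\delta+aN\Delta}{1-a}\quad(a\ne1),\qquad \theta(x)=\frac{x+y}{a\beta}.$$
For $w=1/2$, $-\Phi$ is the function called $F$ in [3, 8].

**Theorem 1 (Global behaviour under reward).** *Let $N\ge3$ and $w\in[1/2,1]$. The function $S$ has exactly one critical point $x_0$, which is positive and is its maximiser. The function $\Phi$ has exactly two critical points: its minimiser $x_-$ on $(-\infty,x_0)$ and its maximiser $x_+$ on $(x_0,\infty)$. The values $\Phi_\pm=\Phi(x_\pm)$ satisfy $\Phi_+<-2<\Phi_-$. On $[0,\infty)$, welfare behaves as follows.*

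1. *If $a=1$, then $SW$ increases strictly up to $\theta(x_0)$ and decreases strictly afterwards.*
2. *Let $a>1$ and $\beta^*=\Phi_+/\mathcal K>0$. If $\beta\le\beta^*$, then $SW$ is strictly increasing. If $\beta>\beta^*$, it has exactly two critical points, a local maximum followed by a local minimum.*
3. *Let $a<1$.*
   - *(i) If $\Phi_+\le\beta\mathcal K\le\Phi_-$, then $SW$ is strictly decreasing.*
   - *(ii) If $\beta\mathcal K<\Phi_+$, then $SW$ has exactly two critical points, a local minimum followed by a local maximum. Welfare is negative at both, and $\theta=0$ is the only global maximiser.*
   - *(iii) If $\beta\mathcal K>\Phi_-$, then $\Phi(x)=\beta\mathcal K$ has exactly two solutions, and they satisfy $x_1<x_-<x_2<x_0$. Welfare increases strictly on $[\theta(x_1),\theta(x_2)]\cap[0,\infty)$ and decreases strictly on each remaining interval.*

For $w=1/2$, part 1 and the threshold $\beta^*$ are already in [8], where $\theta_0=\theta(x_0)$. Two directions of monotonicity in [8, Theorem 1(3)(ii), (iv)] appear to be misprinted. Both should read "decreasing", in agreement with [7] and with Claim 1 of [8].

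### 3.2 Punishment

The next theorem is the counterpart of Theorem 1 for punishment.

**Theorem 2 (Global behaviour under punishment).** *Let $N\ge3$, $w=1/2$ and $\hat a>0$. For every $\beta>0$, the function $\widehat{SW}$ has at most two critical points in $[0,\infty)$. There is a threshold $\hat\beta^*\in(0,\infty)$ with the following properties.*

1. *If $\beta\le\hat\beta^*$, then $\widehat{SW}$ is strictly decreasing on $[0,\infty)$.*
2. *If $\beta>\hat\beta^*$, there are $0\le\theta_1<\theta_2$ such that $\widehat{SW}$ decreases strictly on $[0,\theta_1]$, increases strictly on $[\theta_1,\theta_2]$, and decreases strictly on $[\theta_2,\infty)$. Moreover, $\theta_1>0$ if and only if $\rho yS'(-y)<T(-y)$, and this holds for all large $\beta$.*

### 3.3 The optimal incentive

A local maximum need not be better than doing nothing. To compare the two, define $\rho_c(y)$ by
$$\frac1{\rho_c(y)}=\max_{x\ge-y}R_y(x),\qquad R_y(x)=\frac{y\,\big(S(x)-S(-y)\big)}{(x+y)E(x)},$$
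where $R_y(-y)=yS'(-y)/E(-y)>0$ by continuity. Also let
$$\Xi(y)=E(-y)S''(-y)-2E'(-y)S'(-y).$$

**Theorem 3 (Exact intervention threshold).** *Consider (R) or (P), and fix $y>0$.*

1. *If $\rho<\rho_c$, the only maximiser is $\theta^\star=0$. If $\rho>\rho_c$, the maximiser is unique and positive.*
2. *If $\Xi(y)\le0$, then $\rho_c=E(-y)/(yS'(-y))$. At $\rho=\rho_c$ the only maximiser is $0$, and $\theta^\star\to0$ as $\rho\downarrow\rho_c$.*
3. *If $\Xi(y)>0$, there are exactly two maximisers at $\rho=\rho_c$: zero and a positive one. As $\rho\downarrow\rho_c$, $\theta^\star$ tends to the positive one, so the optimum jumps.*

*Case 3 holds for all large $y$. If $w=1/2$, case 2 holds for all small $y$. In (R), case 2 holds exactly when $y\le-x_-$.*

For $w=1/2$ and large $\beta$, Theorems 2 and 4 of [8] locate a positive maximiser with error $O(1/\beta)$ for reward and $O(\log\beta/\beta)$ for punishment. The following bounds hold for every $\beta$, and their constants do not depend on the game.

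**Theorem 4 (Localisation).** *Let $\theta^\star>0$ be a global maximiser. In (R),*
$$\frac{x_-}{a\beta}<\theta^\star+\frac\delta a<\frac{x_0}{a\beta}.$$
*In (P), there is a constant $X_N$, depending only on $N$, such that*
$$\Big|\theta^\star+\frac{\delta}{\hat a}\Big|\le\frac{X_N}{\hat a\beta}.$$

**Theorem 5 (Strong selection and large population limits).**

1. *In (R) and (P), $\rho_c(y)\to\rho_\infty$ as $y\to\infty$, where $1/\rho_\infty=\sup_x\,(S(x)-\eta_0)/E(x)$. Fix $\rho>\rho_\infty$ and let $\beta\to\infty$. Then $\beta(a\theta^\star+\delta)\to x_0$ in (R), and $\liminf\beta|\hat a\theta^\star+\delta|\ge x_0$ in (P). The order $1/\beta$ in Theorem 4 is therefore exact.*
2. *For $w=1/2$, in both (R) and (P),*
$$\lim_{N\to\infty}\rho_c(y)=\frac{2}{1-e^{-y}},$$
*locally uniformly in $y>0$.*

For example, take the Donation Game with $w=1/2$ and all parameters other than $N$ fixed. For all large $N$, a positive reward with $a<1$ is optimal if
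$$\frac{a}{1-a}\,(b-c)(1-e^{-\beta c})>2c,$$
and a positive punishment is optimal if
$$\frac{\hat a}{1+\hat a}\,(b-c)(1-e^{-\beta c})>2c .$$
Under the reverse strict inequalities, the optimum is zero for all large $N$. In particular, if $b\le3c$, punishment of any fixed efficiency lowers welfare in every sufficiently large population.

Finally, asymmetric mutation has two qualitative effects.

**Proposition 1.** *The following hold for all sufficiently large $N$.*

1. *If $w=\frac12(1-N^{-3/4})$, $a=1$ and $\beta$ is large, then $SW$ has at least two local maxima in $(0,\infty)$. So $1/2$ cannot be replaced by a smaller constant in Theorem 1.*
2. *If $w=1$, there is an $a\in(0,1)$ for which the optimal reward is zero for all small $\beta$ and all large $\beta$, but positive for some intermediate $\beta$.*

### Idea of the proofs

The fixation probabilities of a single defector and a single cooperator are $1/g$ and $u^n/g$. We use the third-order differential operator $\mathcal L$ that annihilates these two functions and the constants. The sequence $\eta_j$ is increasing except for its last term, and $\mathcal L$ removes the first and last terms of $S$.

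The central estimate, Lemma 3, gives $\mathcal LW<0$ for punishment. After division by a positive weight, marginal welfare therefore rises and then falls, so it has at most two zeros. For reward, the same lemma and a sign argument fix the type of every critical point of $\Phi$.

Reducing the order of a differential inequality with a positive solution is classical [10], as is testing sign patterns against polynomials [11]. The use of $\Phi$ comes from [3].

## 4 Conclusions and Future Work

In settings (R) and (P), welfare has at most one positive local maximiser, for every $N\ge3$. The institution only has to compare this point with zero, and the outcome is decided by the sign of $\rho-\rho_c(y)$. For $w=1/2$, the optimal incentive leaves zero continuously under weak selection and by a jump under strong selection, as $\rho$ increases.

For $w=1/2$ and $a<1$, this also solves the problem of combining a constant reward $\theta_r$ with a constant punishment $\theta_p$. Welfare is affine on each segment where $a\theta_r+\hat a\theta_p$ is constant, so one of the two pure optima is optimal.

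We have not classified reward for $w<1/2$ or punishment for $w\ne1/2$. We have also not proved that $\rho_c$ decreases in $y$ for finite $N$ and $w=1/2$. Its limit in Theorem 5(2) does decrease, while Proposition 1(2) shows that monotonicity can fail for $w=1$.

## A Proof of the main results: reward

We assume $w\in[1/2,1]$ unless stated otherwise. We often use Chebyshev's inequality: two non-decreasing sequences have non-negative covariance under any positive weights. Note also that the $x$-derivative of $\sum_j c_ju^j/g$ is the covariance of $c_j$ and $j$ under the weights $u^j/g$.

### A.1 Basic properties of $S$

Put $d_k=h_k-h_{k-1}$ for $0\le k\le n-1$, so that $d_0=h_0$. Put $s_j=\eta_j-\eta_{j-1}$ for $1\le j\le n$.

**Lemma 1.** *The sequence $d_0,\dots,d_{n-1}$ is positive and log-convex, and $d_1\le\dots\le d_{n-1}$. Also $h_{k+1}\le3h_k$ for $0\le k\le n-2$.*

*Proof.* By (1), $d_k=D(n-k)$ for $k\ge1$, where
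$$D(m)=\frac{2w}{m}-\frac{2(1-w)}{m+1}=\frac{2(2w-1)}{m}+\frac{2(1-w)}{m(m+1)}.$$
This function is positive and decreasing. It is log-convex because sums of log-convex functions are log-convex.

Formula (1) also gives $h_k\ge2w/(n-k)$. Hence $d_0\ge D(n)$, so log-convexity extends to $d_0$. Finally, $d_{k+1}\le2w/(n-k-1)\le2h_k$. ∎

It follows that
$$s_j=d_{j-1}+d_j>0\quad(1\le j\le n-1),\qquad s_n=-h_{n-2}<0,\qquad \eta_n>\eta_0 .$$
In particular $S>\eta_0$. Moreover,
$$S\to\eta_0,\quad S'\sim h_1e^{x}\quad(x\to-\infty);\qquad S\to\eta_n,\quad S'\sim-h_{n-2}e^{-x}\quad(x\to\infty).\tag{A1}$$

**Lemma 2.** *$S'$ has exactly one zero $x_0$. It changes sign there from positive to negative, and $x_0>0$. Furthermore,*
$$\frac{S'}{S}>-\frac1{1+u}\quad\text{for all }u,\qquad \frac{S'}S\le\frac{3u}{1-3u}\quad\text{for }u<\tfrac13 .$$

*Proof.* A zero $\tilde x$ exists by (A1). The polynomial $\sum_j(\eta_j-S(\tilde x))u^j$ then has a multiple root at $e^{\tilde x}$. Its coefficients have at most two sign changes, and if there are two the pattern is $-,+,-$. By Descartes' rule of signs, the polynomial is negative at every other $u>0$. So every critical point is the strict global maximiser of $S$, and there is only one. Since $h_k$ is strictly increasing,
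$$S'(0)=\frac1N\sum_{k=0}^{n-1}h_k(2k+1-n)\tag{A2}$$
is positive. Hence $x_0>0$.

Next, $S/(1+e^{-x})=\sum_{j=0}^nh_{j-1}u^j/g$ has a positive derivative. This gives the lower bound.

For the upper bound, write $S'/S=u/(1+u)+\bar k-g'/g$, where $\bar k$ is the mean of $k$ under the weights $h_ku^k$. The mean of $j$ under the weights $u^j$ is at least its conditional mean on $\{0,1\}$, so $g'/g\ge u/(1+u)$. Since $3^{-k}h_k$ is non-increasing, $\bar k$ is at most the mean of a geometric law with ratio $3u$, which is $3u/(1-3u)$. ∎

### A.2 A third-order inequality

Let $\mu(x)\in[1,n-1]$ be the mean of $j$ under the weights $j(n-j)u^j$, and put
$$C(t)=C_x(t)=t\,(t-\mu(x))\,(t-n).$$
The definition of $\mu$, and Chebyshev's inequality on $1\le j\le n-1$, give
$$\sum_{j=0}^nC(j)u^j=0,\qquad \sum_{j=0}^n\eta_jC(j)u^j\le0.\tag{A3}$$
Define
$$\mathcal LV=\frac{(gV)'''-(n+\mu)(gV)''+n\mu\,(gV)'}{g}.$$
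Then $\mathcal L(u^j/g)=C(j)u^j/g$. So $\mathcal L$ annihilates $1/g$ and $u^n/g$, and by (A3) it annihilates the constants. Consequently
$$\mathcal LV=V'''+\alpha_2(x)V''+\alpha_1(x)V'\tag{A4}$$
with smooth coefficients. For any constant $k$,
$$g\,\mathcal L\big((k-x)S\big)=I(x,k-x),\qquad I(x,z):=\sum_{j=0}^n\eta_ju^j\big(zC(j)-C'(j)\big),\tag{A5}$$
where $C'$ is the derivative in $t$.

**Lemma 3.** *Suppose that $x\ge0$ or $w=1/2$. Then $I(x,z)<0$ for all*
$$z\ge z_0(x):=\frac{2(1-u)}{1+u}=-2\tanh\frac x2 .$$

*Proof.* By (A3), it is enough to take $z=z_0$.

*Step 1: summation by parts.* Let $\gamma(t)=C(t)-\frac12C'(t)+\frac14$ and $\gamma_j=\gamma(j)$. Since $C$ is a monic cubic,
$$\gamma(t+1)=C(t)+\tfrac12C'(t)-\tfrac14 .$$
Hence
$$\gamma_1=-\gamma_0=\frac{n\mu}{2}-\frac14>0,\qquad \gamma_n=-\gamma_{n+1}=\frac14-\frac{n(n-\mu)}2<0.$$
The cubic $\gamma$ therefore has one root in each of $(0,1)$, $(1,n)$ and $(n,n+1)$. We also have
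$$z_0C(j)-C'(j)=\frac{2}{1+u}(\gamma_j-u\gamma_{j+1})-\frac12 .$$
Summing by parts gives
$$I(x,z_0)=\frac{2}{1+u}\sum_{j=1}^nm_jZ_j-\frac f2,\tag{A6}$$
where, for $1<j<n$,
$$m_1=u^2\gamma_1,\qquad m_j=(1+u)u^j\gamma_j,\qquad m_n=u^n\gamma_n,$$
$$Z_1=\frac{uh_1-h_0}{u^2},\qquad Z_j=\frac{d_{j-1}+d_j}{1+u},\qquad Z_n=uh_{n-1}-h_{n-2}.$$
It suffices to show that $\sum_j m_jZ_j\le0$.

*Step 2: the partial sums of $m$.* By (A3), $\sum_jm_j=2u\sum_jC(j)u^j=0$. The $m_j$ change sign once, from positive to negative. So the partial sums $M_k=m_1+\dots+m_k$ satisfy
$$M_k\ge M:=\min(M_1,M_{n-1})>0\qquad(1\le k\le n-1).$$
Here $M_{n-1}=-m_n$. Insert the definition of $\mu$, and replace $j$ by $n-j$ in the sum for $m_n$. This gives
$$2(M_1-M_{n-1})\sum_{j=1}^{n-1}j(n-j)u^j=\sum_{j=1}^{n-1}j(n-j)\big(nj-\tfrac12\big)\big(u^{j+2}-u^{2n-j}\big).$$
Since $j+2\le2n-j$, we get $M=M_1$ for $u\ge1$ and $M=M_{n-1}$ for $u\le1$. Finally,
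$$\sum_{j=1}^nm_jZ_j=-\sum_{k=1}^{n-1}M_k(Z_{k+1}-Z_k),\tag{A7}$$
and $Z_2\le\dots\le Z_{n-1}$ by Lemma 1.

*Step 3: the case $u\ge1$.* If $n\ge3$, then $Z_{n-1}\le d_{n-1}\le Z_n$. So only the increment with $k=1$ can be negative in (A7), and its weight is $M$. Hence $\sum_j m_jZ_j\le-M(Z_n-Z_1)$. This is non-positive, because
$$Z_n=(u-1)h_{n-1}+d_{n-1}\ge(u-1)h_1+d_1=u^2Z_1\ge Z_1 .$$

*Step 4: the case $u<1$ and $w=1/2$.* If $n=2$, then $\mu=1$ and $\eta=(2,\frac92,\frac52)$. Directly, $I=-(4-\frac92u+5u^2)<0$.

Let $n\ge3$. Since $d_1\le d_2$ and $d_1\le2h_0$,
$$u^2(1+u)(Z_2-Z_1)\ge(1-u)\big((1+u)h_0-ud_1\big)\ge0 .$$
Now only the increment with $k=n-1$ can be negative, and its weight is $M$. Again $\sum_j m_jZ_j\le-M(Z_n-Z_1)$. Using $h_k=H+1/(n-k)$ and $H\ge11/6$, we obtain
$$\begin{aligned}u^2(Z_n-Z_1)&=H(1-u)^2(1+u)+u^3-\frac{u^2}2-\frac u{n-1}+\frac1n\\&\ge\frac{11}6(1-u)^2(1+u)+\Big(u^3-\frac{u^2}2-\frac u6\Big).\end{aligned}$$
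For $u\ge3/4$, the last bracket is positive. For $u\le3/4$, it is at least $-\frac1{54}-\frac18>-\frac16$, while the first term is at least $\frac{77}{384}>\frac16$. Thus $Z_n>Z_1$. ∎

### A.3 The critical points of $\Phi$

**Lemma 4.** *If $\tilde x\ne x_0$ and $\Phi'(\tilde x)=0$, then $S'(\tilde x)\Phi''(\tilde x)>0$.*

*Proof.* Let $V(x)=(\Phi(\tilde x)-x)S(x)$, so that $V'=S'\cdot(\Phi(\tilde x)-\Phi)$. From now on all functions are evaluated at $\tilde x$. There $V'=V''=0$ and $V'''=-S'\Phi''$, so we must prove that $V'''<0$. Put $z=S/S'$ and $\kappa=2/z$.

If $0\le\tilde x<x_0$, then $z>0\ge z_0$. By (A4), (A5) and Lemma 3, $gV'''=I(\tilde x,z)<0$.

For the other cases, note that $g\cdot(V-V(\tilde x))$ has a zero of order at least three at $\tilde x$. Applying $P(d/dx)$ to it, for any monic cubic $P$, gives
$$gV'''=\sum_{j=0}^nu^j\big(z(\eta_j-S)P(j)-\eta_jP'(j)\big).$$
Take $P(t)=\frac12(G(t)+G(t+1))$, where $G$ is any monic cubic. Then $P'(t)=G(t+1)-G(t)+\frac12$, and therefore
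$$gV'''=\frac12\sum_{j=0}^{n+1}u^{j-1}\,zq_j\,G(j)-\frac f2,\qquad q_j=uq_j^++q_{j-1}^-.\tag{A8}$$
Here $q_j^\pm=(1\pm\kappa)\eta_j-S$ for $0\le j\le n$, and $q_{n+1}^+=q_{-1}^-=0$.

Suppose that $(zq_j)$ has no subsequence with strict signs $-,+,-,+$. It then splits into four consecutive blocks, possibly empty, with weak signs $+,-,+,-$. Place the three roots of $G$ at the block boundaries. Every term of the sum in (A8) is then non-positive, so $V'''<0$.

It remains to exclude such a subsequence. Suppose one exists, with indices $i_1<i_2<i_3<i_4\le n+1$.

*Case 1: $\tilde x>x_0$.* Here $z<0$, and $-1<\kappa<0$ by Lemma 2. Hence $q_0<0$ and $q_1\le\dots\le q_{n-1}$. This contradicts $q_{i_1}>0>q_{i_2}$, because $i_2\le n-1$.

*Case 2: $\tilde x<0$ and $0<\kappa\le1$.* Again $q_1\le\dots\le q_{n-1}$. Since $q_{i_2}>0>q_{i_3}$, we must have $i_3=n$ and $i_4=n+1$. So $q_n^-=q_{n+1}>0$. Both $q_n^+$ and $q_{n-1}^-$ are at least $q_n^-$, which gives $q_n>0$, a contradiction.

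*Case 3: $\tilde x<0$ and $\kappa>1$.* Now $q_{n+1}<0$, so $i_3\le n-1$. Put $A=u(1+\kappa)$. For $2\le j\le n-1$,
$$q_j-q_{j-1}=As_j-(\kappa-1)s_{j-1}.$$
The sequence $s_1,\dots,s_{n-1}$ is log-convex by Lemma 1. So if one of these differences is negative, all earlier ones are negative too. As $q_{i_2}>0>q_{i_3}$, we conclude that $q_2<q_1$ and that $q_1,\dots,q_{i_2}$ are positive. Hence $i_1=0$ and $q_0<0$.

The inequality $q_0<0$ says that $S>(1+\kappa)h_0$. Substituting this into $q_1>0$, and rewriting $q_2<q_1$, gives
$$Ah_1>2\kappa h_0,\qquad A(d_1+d_2)<(\kappa-1)h_1 .$$
Since $A<1+\kappa$, the first inequality implies $(\kappa-1)h_1<2\kappa d_1$. These three inequalities together yield $h_0(d_1+d_2)<h_1d_1$, that is, $d_0d_2<d_1^2$. This contradicts Lemma 1. ∎

**Proof of Theorem 1.** By (A1) and Lemma 2, $\Phi$ tends to $+\infty$ at both ends of $(-\infty,x_0)$ and to $-\infty$ at both ends of $(x_0,\infty)$. By Lemma 4, every critical point in the first interval is a strict local minimum, and every one in the second is a strict local maximum. So each interval contains exactly one.

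Lemma 2 gives the following bounds.

- For $x>x_0$: $\Phi<x-1-e^x<-2$.
- For $-2\le x<x_0$: $\Phi>x\ge-2$.
- For $x<-2$: $\Phi\ge x-1+e^{-x}/3\ge-\log3$.

Hence $\Phi_+<-2<\Phi_-$.

Part 1 follows from Lemma 2. For $a\ne1$, we have $\beta\mathcal K=-y+a\beta B/(1-a)$, and so
$$SW=\frac{N^2(1-a)}{2a\beta}(\beta\mathcal K-x)S,\qquad \frac{dSW}{d\theta}=\frac{N^2}{2}(1-a)\big[(\beta\mathcal K-x)S'-S\big].$$
The square bracket equals $S'\cdot(\beta\mathcal K-\Phi)$ for $x\ne x_0$, and it is negative at $x_0$.

If $a>1$, then $\beta\mathcal K<-y$, so the derivative is positive for $-y\le x\le x_0$. For $x>x_0$ it has the sign of $\beta\mathcal K-\Phi$. This proves part 2.

If $a<1$, the derivative has the sign of $\beta\mathcal K-\Phi$ for $x<x_0$ and the opposite sign for $x>x_0$. This gives the three shapes in part 3. In case (ii) both critical points have $x>0>\beta\mathcal K$, so $SW<0<SW(0)$ there. ∎

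## B Proof of the main results: punishment

In this appendix $w=1/2$. Evaluating the sums at $u=1$, with $m=n-k$, gives
$$\begin{gathered}S(0)=2H,\qquad S'(0)=\frac1N\sum_{m=1}^n\frac{N-2m}{m}=H-\frac{2n}N,\\ S''(0)=\frac1N\sum_{m=1}^n\Big(H+\frac1m\Big)\Big(2\big(m-\tfrac N2\big)^2+\frac12-\frac{N^2-1}6\Big)=H-n.\end{gathered}\tag{B1}$$

**Lemma 5.** *The functions $(xS)'$ and $(xT)'$ have a positive lower bound on $\mathbb R$.*

*Proof.* Since $(xT)'(x)=(xS)'(-x)$, it suffices to treat $S$. For $x\ge0$, Lemma 2 gives $(xS)'\ge S\,\big(1-x/(1+e^x)\big)\ge\eta_0/2$.

For $x<0$, write $S=\eta_0+\sum_{j=1}^ns_jp_j$, where $p_j=(u^j-u^N)/(1-u^N)$ is increasing in $x$. We have
$$ju^j-p_j'=\frac{u^N(1-u^j)}{1-u^N}\Big(\frac N{1-u^N}-\frac{ju^j}{1-u^j}\Big)>0,$$
because $1/|x|$ lies between the two fractions in the bracket. Hence $|x|p_j'\le j|x|e^{-j|x|}\le1/e$. Dropping the term with $s_n<0$ gives
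$$(xS)'\ge\eta_0-\frac{\eta_{n-1}-\eta_0}{e}\ge H-\frac{H+3/2}{e}>0,$$
since $H\ge3/2$. ∎

**Lemma 6.** *In setting (P), let $\varphi=g'/g^2>0$ and $\Omega=W'/\varphi$. There is a positive function $\psi$ such that $\psi\,\Omega'$ is strictly decreasing on $[-y,\infty)$.*

*Proof.* We have $\mu(-x)=n-\mu(x)$, so $C_{-x}(t)=-C_x(n-t)$. Also $gT=\sum_j\eta_{n-j}u^j$. Replacing $j$ by $n-j$ gives
$$g\,\mathcal L\big((x+y)T\big)=\sum_{j=0}^n\eta_{n-j}u^j\big((x+y)C_x(j)+C_x'(j)\big)=-u^nI(-x,x+y).$$
For $x\ge-y$ we have $x+y\ge\max(0,x)\ge z_0(-x)$. By (A3) and Lemma 3,
$$g\,\mathcal LW=\rho y\sum_{j=0}^n\eta_jC_x(j)u^j+u^nI(-x,x+y)<0 .$$

Since $\mathcal L(1/g)=0$, the function $\varphi=-(1/g)'$ solves $\varphi''+\alpha_2\varphi'+\alpha_1\varphi=0$. Substituting $W'=\varphi\,\Omega$ into (A4) gives
$$\mathcal LW=\varphi\,\big(\Omega''+(\alpha_2+2\varphi'/\varphi)\,\Omega'\big).$$
So we may take $\psi=\varphi^2\exp\int_0^x\alpha_2$. ∎

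**Proof of Theorem 2.** By Lemma 6, $\Omega$ is strictly increasing and then strictly decreasing on $[-y,\infty)$, where either phase may be absent. Hence $W'$ has at most two zeros, and $\{W'>0\}$ is an interval. This interval is bounded, because $W'\to-\eta_0$ as $x\to\infty$.

Fix $\rho$. Let $Y$ be the open set of those $y>0$ for which $W'(x)>0$ at some $x>-y$. Write
$$W'=y(\rho S'-T')-(xT)' .$$

- At a point where $W'>0$, Lemma 5 forces $\rho S'-T'>0$. So $W'$ stays positive there when $y$ increases.
- Small values of $y$ are not in $Y$, by Lemma 5 and the boundedness of $S'$ and $T'$.
- Large values of $y$ are in $Y$, because $W'(0)=y(\rho+1)S'(0)-2H$.

Therefore $Y=(y^*,\infty)$ with $0<y^*<\infty$. Parts 1 and 2 follow with $\hat\beta^*=y^*/(-\delta)$.

By the shape of $\Omega$, $\theta_1>0$ exactly when $W'(-y)=\rho yS'(-y)-T(-y)$ is negative. By (A1), this holds for large $y$. ∎

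## C Proof of the main results: the optimal incentive

**Proof of Theorem 3.** Since $W\to-\infty$ as $x\to\infty$, a maximiser exists. For bounded $\rho$ and fixed $y$, the maximisers stay bounded. By Theorems 1 and 2, $W$ has at most one local maximiser in $(-y,\infty)$. Part 1 now follows from
$$W(x)-W(-y)=(x+y)E(x)\big(\rho R_y(x)-1\big).\tag{C1}$$

Let $\rho_1=1/R_y(-y)\ge\rho_c$. At $\rho=\rho_1$ we have
$$W'(-y)=0,\qquad W''(-y)=\Xi(y)/S'(-y).$$

Suppose that $\Xi(y)\le0$ and $\rho=\rho_1$. We claim that $W'<0$ on $(-y,\infty)$.

- In (P), $\Omega(-y)=0$ and $\Omega'(-y)\le0$, so the claim follows from Lemma 6.
- In (R), $\Xi(y)=-S'(-y)^2\Phi'(-y)$, so $\Xi(y)\le0$ is equivalent to $-y\ge x_-$. Also $\beta\mathcal K=\Phi(-y)$. The claim follows from Theorem 1(3)(i) and (iii).

Hence $\rho_c=\rho_1$, and $-y$ is the only maximiser at $\rho_c$. Limits of maximisers are maximisers, which proves part 2.

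Suppose instead that $\Xi(y)>0$. At $\rho=\rho_1$ the function $W$ initially increases, so $\rho_c<\rho_1$. Thus $R_y$ attains its maximum in $(-y,\infty)$, and (C1) gives exactly two maximisers at $\rho_c$. For $\rho$ near $\rho_c$, we have $W'<0$ on a fixed neighbourhood of $-y$. So the maximiser tends to the interior one as $\rho\downarrow\rho_c$. This proves part 3.

As $y\to\infty$, $\Xi(y)\sim E(-\infty)h_1e^{-y}>0$. For $w=1/2$, (B1) gives
$$\Xi(0)\le2S'(0)^2-2H(n-H).$$
This is negative. Indeed $0<S'(0)<H$, and $S'(0)<n-H$ because $2H\le n+1<n+2n/N$. ∎

**Proof of Theorem 4.** In (R), a positive global maximiser is the point $\theta(x_2)$ of Theorem 1(3)(iii), which gives the bounds.

In (P), let $x>-y$ be a global maximiser. We show that $|x|\le X_N$. The equation $W'(x)=0$ reads
$$\rho yS'=T+(x+y)T'.\tag{C2}$$

*Lower bound.* By (C2),
$$S'W''=(TS''-2S'T')+(x+y)(T'S''-S'T'').$$
As $x\to-\infty$,
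$$S=\eta_0+s_1u+s_2u^2+O(u^3),\qquad T=\eta_n+t_1u+t_2u^2+O(u^3),$$
where $t_1=-s_n>0$ and $t_2=-s_{n-1}<0$. The two expressions $TS''-2S'T'$ and $T'S''-S'T''$ are therefore asymptotic to $\eta_ns_1u$ and $2(t_1s_2-s_1t_2)u^3$.

For $n\ge3$ we have $s_2>0$, so $t_1s_2-s_1t_2>0$. For $n=2$ this number equals $9/4$. Hence $W''>0$ at every critical point below a level that depends only on $N$. No maximiser lies there.

*Upper bound.* Suppose that $x>x_0$, so that $S'$ and $T'$ are negative. By (C2), $\rho y|S'|<(x+y)|T'|$. Since $W(x)\ge W(-y)>\rho y\eta_0$, we also have $(x+y)T<\rho y(S-\eta_0)$. Multiplying these inequalities gives
$$\frac{(S-\eta_0)\,|T'|}{T\,|S'|}>1 .$$
The left side depends only on $N$ and $x$. By (A1), as $x\to\infty$ it tends to
$$\frac{(1-1/n)\,h_1}{h_0h_{n-2}}<\frac{H+1}{H(H+1/2)}<1 .$$
So $x$ is bounded above in terms of $N$ alone. ∎

**Proof of Theorem 5.** *Part 1.* As $y\to\infty$, $R_y\to(S-\eta_0)/E$ locally uniformly. For large $y$, Theorem 3(3) shows that the maximiser of $R_y$ is the interior maximiser of $W$ at $\rho=\rho_c$. By Theorem 4, it lies in a compact set independent of $y$. Hence $\rho_c(y)\to\rho_\infty$.

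Fix $\rho>\rho_\infty$. For large $y$ the maximiser of $W$ is interior and bounded, and it solves $\rho S'-E'=(xE)'/y$. So each of its limit points solves $\rho S'=E'$.

In (R), $\rho>\rho_\infty=S(x_0)/(S(x_0)-\eta_0)>1$, so the only solution is $x_0$. In (P), there is no solution in $[-x_0,x_0]$, because there $S'\ge0\ge T'$ and the two do not vanish together.

*Part 2.* Let $\sigma(x)=1+e^{-|x|}$. This is the limiting profile found in [3, Theorem 3.1(3)], and we need a uniform version of that limit. For $w=1/2$,
$$S=H\,\frac{(1+u)(g-u^n)}{g}+\frac{1+u}{g}\sum_{m=1}^n\frac{u^{n-m}}m.\tag{C3}$$
The factor multiplying $H$ is even in $x$. For $u\le1$ it differs from $1+u$ by at most $2/N$, since $g\ge Nu^n$. The second term lies in $[0,3/2]$. Thus $S/H$ and $T/H$ converge to $\sigma$ uniformly on $\mathbb R$.

Also, $S/H=(1-u^2)(1-u^N)^{-1}\sum_k(h_k/H)u^k$ converges to $1+u$ locally uniformly in the complex disc $|u|<1$. So $S'/H\to\sigma'$ locally uniformly on $x<0$.

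We use the convergence of derivatives on $[-y,-y/2]$ and the uniform convergence on $[-y/2,\infty)$. Together they give
$$R_y(x)\to y\,\sigma(-y)\,\frac{1/\sigma(-y)-1/\sigma(x)}{x+y},$$
uniformly in $x\ge-y$ and locally uniformly in $y$.

The limit increases on $[-y,0]$, because $1/\sigma$ is concave there. For $x>0$ it is smaller than at $0$, because $\sigma(x)<\sigma(0)$. Its maximum is therefore its value at $0$, which is $(1-e^{-y})/2$. ∎

**Proof of Proposition 1.** *Part 1.* Write $S_w$ to show the dependence on $w$, and put $\varepsilon=1-2w=N^{-3/4}$. By (1),
$$h_{n-m}=H+\frac1m+\varepsilon(H_m+H_{m-1}-H),$$
so $|S_w-S_{1/2}|\le2\varepsilon H$. Formulas (A1) and (A2) hold for every $w\in[0,1]$. We have
$$\sum_{m=1}^nH_m(N-2m)\le0,\qquad \sum_{m=1}^nH_{m-1}(N-2m)=-\frac{n(n-1)}2 .$$
Hence $S_w'(0)\le H-\varepsilon n(n-1)/(2N)$, which is negative for large $N$.

Now take $\xi=N^{-2/3}$ and $v=e^{-\xi}$. By (C3),
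$$S_{1/2}(\xi)=H\big(2-\xi+o(\xi)\big)+\frac{1-v^2}{1-v^N}\sum_{m=1}^n\frac{v^{m-1}}m=2H+\big(\tfrac13+o(1)\big)\xi H,$$
since the sum equals $\log(1/\xi)+O(1)$. As $\varepsilon=o(\xi)$, we get $S_w(\xi)>S_w(0)$ for large $N$.

Together with (A1), this shows that $S_w'$ takes the signs $+,-,+,-$ in that order. So $S_w$ has two local maxima, and both lie in $x>-y$ once $\beta$ is large.

*Part 2.* For $w=1$,
$$h_k=2\sum_{i=n-k}^n\frac1i\le2+2\log\frac{n}{n-k}.$$
By dominated convergence, for each $t>0$,
$$\lim_{N\to\infty}t\,S(-t/N)=\frac{4t^2}{1-e^{-t}}\int_0^1e^{-t\tau}\log\frac1{1-\tau}\,d\tau .$$
As $t\to\infty$, the right side equals $4+4/t+O(t^{-2})$. So it is larger at some $t_1$ than at some $t_2>t_1$.

For large $N$, the function $y\mapsto yS(-y)$ therefore has a negative derivative at some $y_1>0$. At that point
$$\rho_c(y_1)\le\frac{S(-y_1)}{y_1S'(-y_1)}<1 .$$

On the other hand, $\rho_c(y)\to\rho_\infty>1$ as $y\to\infty$. Also $\rho_c(y)\to\infty$ as $y\to0$, because $R_y\le y\sup|S'|/\eta_0$. Choose $a\in(0,1)$ so that $\rho\in(\rho_c(y_1),1)$, and apply Theorem 3(1). ∎
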